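# A note on uniform convergence rates for series estimators: the generic case

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Jong (2002) obtained a uniform convergence rate for series estimators that is slower than the optimal rate, and suggested that the loss might be generic. Splines, wavelets and partitions have since been shown to avoid it. This note shows that they are the exceptions. The setting is Hölder regression on the unit cube, with a regressor density bounded above and away from zero. First, among the $K$-term series whose size and approximation error have the best possible order, all but a fraction $e^{-cK^2}$, in the sense of packing numbers, have a worst-case bias of the order of de Jong's bound. Second, let the terms be independent draws of a sufficiently smooth Gaussian process of Sobolev type, and let the errors be normal. Then for almost every series and every such density, there is a regression function for which de Jong's rate is exact, even with the best choice of $K$.

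*JEL classification codes:* C14; C21.

*Keywords and phrases:* series estimation, uniform convergence, lower bounds, metric entropy, random series.

## 1 Introduction

De Jong (2002), sharpening Newey (1997), showed that a $K$-term series estimator $\hat g$ of a regression function $g_0$ satisfies

$$\sup_x|\hat g(x)-g_0(x)|=O_P\big(\zeta_0(K)K^{-\alpha}+\zeta_0(K)(\log n/n)^{1/2}\big). \tag{1}$$

Here $\zeta_0(K)$ is the maximal length of the orthonormalized regressor vector, and $K^{-\alpha}$ is the order of the best uniform approximation error. With $r$ regressors and smoothness $s$, the best possible values are $\zeta_0(K)\asymp K^{1/2}$ and $\alpha=s/r$. For $s>r/2$, (1) then gives the rate $(\log n/n)^{(2s-r)/(4s)}$. This is polynomially slower than the optimal rate $(\log n/n)^{s/(2s+r)}$ of Stone (1982).

De Jong traced the loss to the gap between the best $L_2$ approximation and the best uniform approximation. He asked whether some particular series avoids it, and suggested that it may be "a generic property of series estimators". Particular series that avoid it are now known; see Huang (2003), Cattaneo and Farrell (2013), Belloni et al. (2015) and Chen and Christensen (2015). I show that his suggestion is nevertheless correct, both when series are counted (Theorem 1) and when they are drawn from a Gaussian process of Sobolev type (Theorems 2 to 4).

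The closest negative results that I know of are the following.

- Du et al. (2020) and Lattimore et al. (2020) construct regressors for which misspecification is amplified by about $K^{1/2}$. Their targets are not restricted to a smoothness class.
- Maran and Szepesvári (2026) describe the amplification by the Lebesgue constant. They also give a continuous target on which power series fail along a subsequence of $K$.
- Peng (2026) shows that polynomial least squares misses Stone's rate for every $K$. For polynomials, however, $\zeta_0(K)$ is already of larger order than $K^{1/2}$.

The mechanism used here is classical: the elements of a random subspace have well spread coordinates (Kashin, 1977; Figiel et al., 1977). An example with a $K^{1/2}$ loss at one given $K$ follows easily from that fact. What is new, to my knowledge, is the count, the construction of one smooth function that attains de Jong's bound at every $K$, and the resulting exact rates. I consider the function itself, and not its derivatives.

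## 2 Definitions and main results

Let $\mathcal X=[0,1]^r$ and $|g|_d=\max_{|\lambda|\le d}\sup_x|\partial^\lambda g(x)|$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2$ of Lebesgue measure, and a subscript $f$ indicates weighting by a density $f$. For vectors and operators, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line, and never depend on $K$ or $n$.

Fix a noninteger $s>0$ and put $\alpha=s/r$. Let $\{\psi_{ji}:j\ge j_0,\ i\le N_j\}$ be a sufficiently regular tensor product wavelet basis of Cohen et al. (1993), with the scaling functions included in the first level. Then $2^{jr}\le N_j\le 2^{(j+1)r}$, and the levels up to $j$ contain $2^{(j+1)r}$ functions. Write $g_j=(\langle g,\psi_{ji}\rangle)_{i\le N_j}$ and

$$\mathcal G=\{g:\ \|g_j\|_\infty\le 2^{-j(s+r/2)}\text{ for all }j\ge j_0\}.$$

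This set lies between two Hölder balls of order $s$ (Giné and Nickl, 2016, Section 4.3).

Call a $K$-dimensional space $V\subset C^1(\mathcal X)$ *$A$-admissible* if

$$|v|_d\le AK^{1/2+d/r}\|v\|\quad(v\in V,\ d=0,1),\qquad \sup_{g\in\mathcal G}\inf_{v\in V}|g-v|_0\le AK^{-\alpha}. \tag{2}$$

The first condition says that $\zeta_d(K)\le AK^{1/2+d/r}$ for an orthonormal basis. Admissible spaces are therefore as good as splines in every respect that enters de Jong's assumptions for $d=0$.

**Assumption 1** *The regressor has a density $f$ on $\mathcal X$ with $1/D\le f\le D$.*

Let $\Pi_V^f$ be the $L_2(f)$ projection onto $V$, and write $\Pi_V$ when $f=1$. Define the amplification of $V$ under its most favorable design,

$$\Lambda(V)=K^{\alpha}\inf_f\ \sup_{g\in\mathcal G}|\Pi_V^fg-g|_0,$$

where $f$ ranges over the densities of Assumption 1. The term $|(\tilde\beta-\beta)'p^K|_0$ in de Jong's Theorem 2 differs from $|\Pi_V^fg_0-g_0|_0$ by $O(K^{-\alpha})$. His bound (1) corresponds to $\Lambda(V)=O(K^{1/2})$, whereas splines have $\Lambda(V)=O(1)$.

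To count spaces, I use the distance $\Delta(V,W)=K^{-1/2}\|\Pi_V-\Pi_W\|_{HS}$. This is the root mean square distance between the two fits to white noise, relative to the size of either fit. Fix $0<\omega\le1/3$. Let $\mathcal N_K(\Lambda)$ be the largest number of $A$-admissible $K$-dimensional spaces with $\Lambda(V)\le\Lambda$ and mutual distances at least $\omega$.

**Theorem 1** *There is a constant $A_0\ge1$ with the following property. For $A\ge A_0$ and $D\ge1$ there are $c,C$ such that, for all large $K$ and all $A_0\le\Lambda\le K^{1/2}$,*

$$cK(\Lambda^2+\log K)\le\log\mathcal N_K(\Lambda)\le CK\Lambda^2\log(2+K/\Lambda^2). \tag{3}$$

*Moreover, $cK^2\le\log\mathcal N_K(\infty)\le CK^2$.*

Thus there are $\exp(\Theta(K^2))$ distinguishable admissible spaces, and only $\exp(\Theta(K\log K))$ of them have a given bounded amplification. For intermediate $\Lambda$, the two sides of (3) differ by at most a logarithmic factor.

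Now take $\Lambda=\delta K^{1/2}$ with $\delta$ small. In any largest $\omega$-separated family of admissible spaces, all but a fraction $e^{-cK^2}$ have $\Lambda(V)>\delta K^{1/2}$. For these spaces, the first term in (1) is the true order of the worst-case bias under every design in Assumption 1.

The worst function in Theorem 1 may change with $K$, while (1) concerns a fixed $g_0$. A fixed function might have favorable values of $K$, which a data-driven rule could find. The next theorem excludes this, under three further assumptions.

**Assumption 2** *The pairs $(y_i,x_i)$, $i\le n$, are i.i.d., and $y_i=g_0(x_i)+\varepsilon_i$ with $\varepsilon_i$ standard normal and independent of $x_i$.*

**Assumption 3** *$V_K=\mathrm{span}(p_1,\dots,p_K)$ has dimension $K$ and is $A$-admissible for every $K$, with $A$ fixed.*

**Assumption 4** *There are $c,C,\tau>0$ such that for every large $K$, some level $L$ with $K\le2^{Lr}\le CK$ satisfies*

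$$\|v_L\|_1\ge cK^{1/2}2^{-\tau(L-j)}\|v_j\|\qquad\text{for all }v\in V_K,\ j\le L.$$

Assumption 4 says that a coarse component of $v$ is always accompanied by a fine component that is spread over many wavelets. Write $\Pi_K=\Pi^f_{V_K}$, and let $\hat g_K$ be any least squares fit from $V_K$.

**Theorem 2** *Under Assumptions 1, 3 and 4, there are a function $g_0\in\mathcal G$ and constants $c,C,\kappa>0$, depending on the series and on $f$, such that*

$$cK^{1/2-\alpha}\le|\Pi_Kg_0-g_0|_0\le CK^{1/2-\alpha}\qquad\text{for every }K\ge1. \tag{4}$$

*If Assumption 2 holds with this $g_0$, then with probability tending to one,*

$$c\le\frac{|\hat g_K-g_0|_0}{K^{1/2-\alpha}+(K\log n/n)^{1/2}}\le C\qquad\text{for all }K\le\kappa n/\log n, \tag{5}$$

*and*

$$ca_n\le\inf_{K\ge1}|\hat g_K-g_0|_0\le Ca_n,\qquad a_n=\min\{1,(\log n/n)^{(2s-r)/(4s)}\}. \tag{6}$$

Equation (5) is a two-sided version of (1), for one distribution of the data and all these $K$ at once. Equation (6) covers every rule for choosing $K$, including rules that know $g_0$. If $s\le r/2$, no such rule is uniformly consistent. Yet the same series attains the optimal $L_2$ rate, by Theorem 4.1 of Belloni et al. (2015).

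## 3 Gaussian series

A direct way to obtain a generic series is to draw its terms at random.

**Assumption 5** *The functions $p_1,p_2,\dots$ are independent copies of a continuous centered Gaussian process on $\mathcal X$, independent of the data. For some $\tau>\max(s,1+r/2)$ and all finitely supported arrays $a$,*

$$c\|a\|^2\le\mathrm{Var}\Big(\sum_{j,i}a_{ji}2^{j\tau}\langle p_1,\psi_{ji}\rangle\Big)\le C\|a\|^2. \tag{7}$$

Take wavelets of regularity greater than $\tau$. Then (7) holds whenever the reproducing kernel Hilbert space of the process is the Sobolev space $H^\tau(\mathcal X)$, with an equivalent norm. One example is the Matérn field of smoothness $\tau-r/2$. For $r=1$ and integer $\tau$, another is $(\tau-1)$-fold integrated Brownian motion with independent standard normal initial values.

**Theorem 3** *Under Assumption 5, Assumptions 3 and 4 hold almost surely. Hence, for almost every series, the conclusions of Theorem 2 hold for every density in Assumption 1.*

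These series approximate smooth functions uniformly at the optimal order, with no logarithmic loss, and they have $\zeta_0(K)\asymp K^{1/2}$. Their slow rate is due entirely to the term that de Jong isolated.

## 4 Scrambled wavelets

In Theorem 3, $g_0$ is chosen after the series, as is appropriate for the worst-case performance of a given basis. One may also fix $g_0$ first. I do so for the scrambled wavelet construction of Maillard and Munos (2012).

**Assumption 6** *Assumption 5 holds, the variables $2^{j\tau}\langle p_k,\psi_{ji}\rangle$ are independent standard normal, and $f=1$.*

Call $g\in\mathcal G$ *of exact smoothness $s$* if $\inf_{j\ge j_0}2^{js}\|g_j\|>0$.

**Theorem 4** *Let Assumption 6 hold, and fix a nonrandom $g_0\in\mathcal G$. For almost every series:*

*(i) $|\Pi_Kg_0-g_0|_0\le CK^{-\alpha}(\log K)^{1/2}$ for all large $K$.*

*(ii) If $g_0$ is of exact smoothness $s$, then $|\Pi_Kg_0-g_0|_0\ge cK^{-\alpha}(\log K)^{1/2}$ for all large $K$.*

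*(iii) If in addition $s\ge r/2$ and Assumption 2 holds, then with probability tending to one,*

$$cn^{-s/(2s+r)}(\log n)^{1/2}\le\inf_{K\ge1}|\hat g_K-g_0|_0\le Cn^{-s/(2s+r)}(\log n)^{1/2}.$$

For a function of exact smoothness $s$, de Jong's term therefore dominates $K^{-\alpha}$ even when the function is unrelated to the series. In (iii), Stone's rate is missed by exactly the factor $(\log n)^{r/(4s+2r)}$.

## 5 Mathematical proofs

Put $\Psi_ja=\sum_ia_i\psi_{ji}$. I use the standard wavelet bounds, for $d=0,1$,

$$|\Psi_ja|_d\le C2^{j(r/2+d)}\|a\|_\infty,\qquad \|g_j\|_\infty\le C2^{-jr/2}|g|_0,\qquad \sum_j4^j\|g_j\|^2\le C\sum_{|\lambda|\le1}\|\partial^\lambda g\|^2. \tag{8}$$

Assumption 1 gives $\|\Pi_V^f\|\le D$. For admissible $V$ and $g\in\mathcal G$,

$$\|g-\Pi_V^fg\|_f\le AK^{-\alpha},\qquad|g-\Pi_V^fg|_0\le CK^{1/2-\alpha}. \tag{9}$$

The second bound follows from (2) by writing $g-\Pi^f_Vg=(g-v)-\Pi_V^f(g-v)$, with $v$ a best uniform approximation.

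I also use the following classical facts, in which $\xi$ is a standard normal vector. See Šidák (1967), Pisier (1989) and Davidson and Szarek (2001).

- **(F1)** If $\Gamma$ is an $N\times K$ standard normal matrix, then with probability at least $1-2e^{-t^2/2}$, all unit vectors $\beta$ satisfy $\big|\|\Gamma\beta\|-N^{1/2}\big|\le K^{1/2}+t$.
- **(F2)** If $h$ is $1$-Lipschitz, then $P(h(\xi)\le Eh(\xi)-t)\le e^{-t^2/2}$.
- **(F3)** (Šidák) $P(|a_i'\xi|\le t_i\text{ for all }i)\ge\prod_iP(|a_i'\xi|\le t_i)$.
- **(F4)** (Urysohn) For a convex body $\mathcal B$, the mean of $h_{\mathcal B}(z)=\sup_{\beta\in\mathcal B}z'\beta$ over the unit sphere is at least the radius of the ball with the same volume as $\mathcal B$.
- **(F5)** For $\delta\le 1$, the unit sphere of $\mathbb R^m$ has a $\delta$-net of at most $(3/\delta)^m$ points. If $U$ is uniform on this sphere and $\|a\|\le1$, then $Ee^{ta'U}\le e^{t^2/(2m)}$.

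The proofs rest on four lemmas. Write $b_K=K^{1/2-\alpha}$ and $\nu_K=(K\log n/n)^{1/2}$.

**Lemma 1** *Let Assumptions 1, 2 and 3 hold, with $g_0\in\mathcal G$. There is $\kappa_0\in(0,1]$ such that, with probability tending to one, for all $K\le\kappa_0n/\log n$ the regressor matrix has rank $K$ and*

$$|\hat g_K-\Pi_Kg_0|_0\le C(1+b_K)\nu_K.$$

**Proof of Lemma 1:**

Let $p^K$ be an $L_2(f)$-orthonormal basis of $V_K$, so that $\|p^K(x)\|^2\le A^2DK$. Put $\hat Q=n^{-1}\sum_ip^K(x_i)p^K(x_i)'$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives

$$P(\lambda_{\min}(\hat Q)\le1/2)\le K\exp(-n/(8A^2DK)),$$

which is at most $n^{-2}$ for small $\kappa_0$. Outside this event, with $\rho=g_0-\Pi_Kg_0$,

$$\hat g_K(x)-\Pi_Kg_0(x)=p^K(x)'\hat Q^{-1}n^{-1}\sum_ip^K(x_i)\{\rho(x_i)+\varepsilon_i\}.$$

The vectors $p^K(x_i)\rho(x_i)$ are centered. By (9), their norms are at most $CK^{1-\alpha}$ and their mean squared norms are at most $CK^{1-2\alpha}$. By Bernstein's inequality (Tropp, 2012, Theorem 1.6), the norm of their sum exceeds $t$ with probability at most

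$$(K+1)\exp\{-ct^2/(nK^{1-2\alpha}+tK^{1-\alpha})\}.$$

With probability at least $1-n^{-2}$, their average therefore has norm at most $CK^{-\alpha}\nu_K$. Its contribution to the uniform error is at most $Cb_K\nu_K$.

The contribution of the $\varepsilon_i$ is a function $v\in V_K$. Given the regressors, $v(x)$ is centered normal with variance at most $CK/n$. By (2), $|v|_1\le AK^{1/2+1/r}|v|_0$. Hence $|v|_0$ is at most twice the maximum of $|v|$ over a fixed grid of $O(K^{1+r/2})$ points, and so $|v|_0\le C\nu_K$ with probability at least $1-n^{-2}$. A union bound over $K$ completes the proof. ∎

**Lemma 2** *Let Assumptions 2 and 3 hold and fix $\delta>0$. Let $m_K$ be the rank of the regressor matrix for $V_K$. With probability tending to one, all $K$ with $m_K\ge n^\delta$ satisfy*

$$|\hat g_K-g_0|_0\ge\tfrac12(m_K\log m_K/n)^{1/2}.$$

**Proof of Lemma 2:**

Condition on the regressors, and let $H$ be a hat matrix of rank $m$. The estimation errors at the sample points form a vector $H\varepsilon+z$, with $z$ fixed.

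The squared distances of the rows of $H$ from an $l$-dimensional subspace of its row space add up to $m-l$. We can therefore select $\lceil m/2\rceil$ rows successively, each at squared distance at least $m/(2n)$ from the span of the earlier ones. Given the earlier selected coordinates of $H\varepsilon+z$, the next is normal with variance at least $m/(2n)$. For large $m$ it follows that

$$P\big(\|H\varepsilon+z\|_\infty\le\tfrac12(m\log m/n)^{1/2}\big)\le P\big(|\xi_1|\le(\tfrac12\log m)^{1/2}\big)^{m/2}\le(1-m^{-1/2})^{m/2}\le e^{-\sqrt m/2}.$$

Since the spaces are nested, there are at most $n$ distinct nonzero hat matrices, and a union bound applies. ∎

For the next lemma, let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization of the series in $L_2(f)$. For a wavelet $\chi$, put $T_\chi(K)=\sum_{k\le K}\langle\phi_k,\chi\rangle^2$. Bessel's inequality gives $T_\chi(K)\le\|\chi/f\|_f^2\le D$. For $K\le K'$, the Cauchy–Schwarz inequality gives

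$$\langle\Pi_{K'}g-\Pi_Kg,\chi\rangle^2\le\|g-\Pi_Kg\|_f^2\,\{T_\chi(K')-T_\chi(K)\}. \tag{10}$$

Choose $\gamma\in(0,1]$ with $DA^2\gamma^{2\alpha}\le1/8$, and let $j(K)$ be the largest $j$ with $2^{jr}\le\gamma K$.

**Lemma 3** *Under Assumptions 1, 3 and 4, there are $c>0$ and $\eta\in(0,1)$ with the following property. Let $K$ be large, let $j=j(K)$, and let $L$ be the level in Assumption 4. Then there are distinct wavelets $\chi_1,\chi_2,\chi_3$ of level $L$, and functions $u_1,u_2,u_3$ of the form $N_j^{-1/2}\Psi_j\sigma$ with $\sigma\in\{-1,1\}^{N_j}$, such that*

$$\big(\langle\Pi_{K'}u_m,\chi_l\rangle\big)_{l,m\le3}$$

*has least singular value at least $c$ whenever $K\le K'\le(1+\eta)K$.*

**Proof of Lemma 3:**

For every sign vector $\sigma$ we have $2^{-j(s+r/2)}\Psi_j\sigma\in\mathcal G$. By (9),

$$\|(I-\Pi_K)\Psi_j\sigma\|^2\le DA^2\gamma^{2\alpha}N_j\le N_j/8.$$

Averaging over $\sigma$ gives $\sum_i\|(I-\Pi_K)\psi_{ji}\|^2\le N_j/8$. For at least half of the indices $i$, the function $v=\Pi_K\psi_{ji}$ therefore satisfies $\|v_j\|\ge1/2$. As $L-j$ is bounded, Assumption 4 gives $\|v_L\|_1\ge cK^{1/2}$ for these indices.

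Let $M$ be the $N_L\times N_j$ matrix with columns $(\Pi_K\psi_{ji})_L$. The absolute values of its entries add up to at least $cK^{3/2}$. Since $\|M\|\le D$, each of its $O(K)$ rows has $\ell_1$ norm at most $DN_j^{1/2}$. Hence, for some $c_1>0$, at least $c_1K$ rows have $\ell_1$ norm at least $c_1N_j^{1/2}$.

Index the rows by the wavelets $\chi$ of level $L$, and put $K_+=\lfloor(1+\eta)K\rfloor$. Then

$$\sum_\chi\{T_\chi(K_+)-T_\chi(K)\}\le\sum_{K<k\le K_+}\|\phi_k\|^2\le D\eta K.$$

So a set $\mathcal R$ of at least $c_1K/2$ of the rows just found also satisfies $T_\chi(K_+)-T_\chi(K)\le2D\eta/c_1$.

For $\chi\in\mathcal R$, let $\sigma_\chi$ be the sign vector of its row, and put $u_\chi=N_j^{-1/2}\Psi_j\sigma_\chi$. Then

$$\|u_\chi\|=1,\qquad\langle\Pi_Ku_\chi,\chi\rangle\ge c_1,\qquad\sum_{\chi'\in\mathcal R}\langle\Pi_Ku_\chi,\chi'\rangle^2\le D^2.$$

Choose three distinct elements of $\mathcal R$ at random. The expected sum of squares of the six off-diagonal entries of the resulting matrix is at most $6D^2/(|\mathcal R|-1)$. For large $K$, some triple therefore gives least singular value at least $3c_1/4$ at $K'=K$.

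By (10), no entry changes by more than $D(2\eta/c_1)^{1/2}$ for $K\le K'\le K_+$. Since $c_1$ does not depend on $\eta$, a small $\eta$ proves the lemma. ∎

Under Assumption 5, let $G_j$ be the $N_j\times K$ matrix with entries $2^{j\tau}\langle p_k,\psi_{ji}\rangle$. The function $v=\sum_{k\le K}\beta_kp_k$ then has $v_j=2^{-j\tau}G_j\beta$. For constants $C_0\ge9$ and $c_0\le1$, let $L$ be the smallest level with $2^{Lr}\ge C_0K$, and let $J$ be the largest level with $2^{(J+1)r}\le c_0K$. Let $\bar G$ stack the $G_j$ with $j\le J$, and put $w_j=\max(1,2^{j-L})$.

The next lemma adapts arguments from the theory of random sections (Kashin, 1977; Figiel et al., 1977). The use of (F3) to bound a volume follows Gluskin (1989).

**Lemma 4** *Under Assumption 5, $C_0$ and $c_0$ can be chosen so that, for large $K$, the following hold with probability at least $1-Ce^{-cK}$.*

*(a) $\|\bar G\|\le CK^{1/2}$. For every $j$, $\|G_j\|\le C(N_j+K)^{1/2}$, and every row of $G_j$ has norm at most $C(K+j)^{1/2}$.*

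*(b) $\|G_L\beta\|_1\ge cK\|\beta\|$ for all $\beta$.*

*(c) For every vector $z$ there is a $\beta$ with $\bar G\beta=z$ and $\|G_j\beta\|_\infty\le Cw_jK^{-1/2}\|z\|$ for all $j>J$.*

**Proof of Lemma 4:**

By (7), any finite set of rows has the form $\Sigma^{1/2}\Gamma$, where $\Gamma$ is standard normal and the eigenvalues of $\Sigma$ lie in $[c,C]$. Part (a) follows from (F1) and a union bound. Take $t^2=K$ for $\bar G$, $t^2=N_j+K$ for $G_j$, and $t^2=2K+4rj$ for a row. The constants do not depend on $C_0$ or $c_0$.

For a fixed unit vector $\beta$, the variable $\|G_L\beta\|_1$ has mean at least $2c_1N_L$, for some $c_1>0$. It is a $CN_L^{1/2}$-Lipschitz function of a standard normal vector. By (F2), it is below $c_1N_L$ with probability at most $e^{-cN_L}$. Under (a), it is $CN_L$-Lipschitz in $\beta$. A net of sufficiently small fixed mesh has at most $e^{CK}$ points, so (b) follows for large $C_0$. Fix such a $C_0$.

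For (c), condition on $(G_j)_{j>J}$, and suppose that these matrices satisfy (b) and the row bounds in (a). The constants below do not depend on $c_0$. Define

$$\mathcal B=\{\beta\in\mathbb R^K:\ \|G_j\beta\|_\infty\le w_j\text{ for all }j>J\}.$$

This set is closed, convex and symmetric. By (b), it lies in a ball of constant radius, so $h_{\mathcal B}$ is $C$-Lipschitz. For large $K$ we have $K+j\le2Kw_j$ for all $j$. Therefore (F3) gives

$$P(\xi\in K^{1/2}\mathcal B)\ge\prod_{j>J}P(|\xi_1|\le cw_j^{1/2})^{N_j}\ge\exp\Big(-C\sum_jN_je^{-cw_j}\Big)\ge e^{-CK}.$$

The last step uses $\sum_{j\le L}N_j\le CK$, and $N_j\le CKw_j^r$ for $j>L$.

The normal density is at most one, so $\mathrm{vol}(\mathcal B)^{1/K}\ge cK^{-1/2}$. The unit ball has volume at most $(CK^{-1/2})^K$. Thus (F4) yields $Eh_{\mathcal B}(\xi)\ge cK^{1/2}$.

Fix a unit vector $y$. The conditional law of $\bar G'y$ is that of $\mu+\sigma\xi$, for a vector $\mu$ and a scalar $\sigma\in[c,C]$. The lower bound on $\sigma$ holds because, by (7), subtracting any linear combination of coefficients of levels above $J$ leaves a variance bounded away from zero. Symmetry and convexity give $Eh_{\mathcal B}(\mu+\sigma\xi)\ge\sigma Eh_{\mathcal B}(\xi)$. By (F2), there is $c_2>0$ such that $h_{\mathcal B}(\bar G'y)\ge c_2K^{1/2}$ with conditional probability at least $1-e^{-cK}$.

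Under (a), $h_{\mathcal B}(\bar G'y)$ is $CK^{1/2}$-Lipschitz in $y$. A net of sufficiently small fixed mesh has at most $e^{Cc_0K}$ points. For small $c_0$, we conclude that $h_{\mathcal B}(\bar G'y)\ge c_2K^{1/2}/2$ for all unit $y$, with the required probability. The left side is the support function of the compact convex set $\bar G\mathcal B$. That set therefore contains the centered ball of radius $c_2K^{1/2}/2$, and rescaling gives (c). ∎

**Proof of Theorem 1:**

*Upper bounds.* The idea is that a space with small amplification is nearly determined by a sparse matrix.

Put $\delta=\omega/(24D)$. Let $m_0$ be the largest level with $2^{(m_0+1)r}\le\delta^2K$. For an orthonormal basis $v^1,\dots,v^K$ of an admissible $V$, (2) and (8) give

$$\sum_k\sum_{j>m_1}\|v^k_j\|^2\le C4^{-m_1}K^{1+2/r}\le\delta^2K$$

for a level $m_1>m_0$ with $2^{m_1r}\asymp K$, not depending on $V$. Let $R$ be the orthogonal projection onto the levels $m_0<j\le m_1$. Its rank is $N\asymp K$. The levels up to $m_0$ contribute at most their dimension to $\|(I-R)\Pi_V\|_{HS}^2$, so

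$$\|(I-R)\Pi_V\|_{HS}\le2\delta K^{1/2}. \tag{11}$$

Suppose that $\Lambda(V)\le\Lambda$, where $\Lambda\ge1$. Choose $f$ such that $T_V=\Pi_V^f$ has uniform error at most $2\Lambda K^{-\alpha}$ on $\mathcal G$, and put $M_V=RT_VR$. For two such spaces, possibly with different densities,

$$\Pi_V-M_V\Pi_V=(I+RT_V)(I-R)\Pi_V,\qquad(I-\Pi_W)M_W=-(I-\Pi_W)(I-R)\Pi_WT_WR.$$

Together with (11), these identities give

$$2^{-1/2}\|\Pi_V-\Pi_W\|_{HS}=\|(I-\Pi_W)\Pi_V\|_{HS}\le6D\delta K^{1/2}+\|M_V-M_W\|_{HS}.$$

Hence $\Delta(V,W)\ge\omega$ implies $\|M_V-M_W\|_{HS}\ge\omega K^{1/2}/4$.

View $M_V$ as an $N\times N$ matrix in the wavelet basis. If $u$ is in the range of $R$ and has coefficients in $[-1,1]$, then $2^{-m_1(s+r/2)}u\in\mathcal G$. Thus $|u-T_Vu|_0\le C\Lambda K^{1/2}$. By (8), all coefficients of $R(u-T_Vu)$ are at most $C\Lambda$ in absolute value. It follows that every row of $M_V$ has $\ell_1$ norm at most $C_1\Lambda$, for a constant $C_1$.

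I now use Maurey's sampling argument (Pisier, 1981). Each row is the mean of a random vector whose values are zero or $\pm C_1\Lambda$ times a coordinate vector. Some average of $q$ such values is therefore within $C_1\Lambda q^{-1/2}$ of the row. There are at most $\binom{2N+q}{q}$ such averages.

With $q=\lceil C\Lambda^2\rceil$ and $C$ large, this approximates $M_V$ with Hilbert–Schmidt error less than $\omega K^{1/2}/8$. Separated spaces receive different approximations. Therefore

$$\log\mathcal N_K(\Lambda)\le Nq\log\{e(1+2N/q)\}\le CK\Lambda^2\log(2+K/\Lambda^2).$$

By (9), all admissible spaces have $\Lambda(V)\le CK^{1/2}$. Hence $\log\mathcal N_K(\infty)\le CK^2$.

*Lower bounds.* Let $j_1$ be the largest level with $2^{(j_1+1)r}\le K/2$, and let $j_2$ be the smallest level with $2^{j_2r}\ge2K$. Put $k=K-2^{(j_1+1)r}\in[K/2,K]$. For an orthogonal $k\times k$ matrix $U$, let $V_U$ be spanned by the levels up to $j_1$ and the functions $\Psi_{j_2}(a,Ua,0)$, $a\in\mathbb R^k$. By (8), $V_U$ is $A_0$-admissible for a suitable $A_0$.

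On the first $2k$ coordinates of level $j_2$, the orthogonal projection onto $V_U$ is

$$\frac12\begin{pmatrix}I&U'\\U&I\end{pmatrix}.$$

If $U$ has at most $m$ nonzero entries in each row and column, the rows of this matrix have $\ell_1$ norm at most $m^{1/2}$. Taking $f=1$ and enlarging $A_0$, we get $\Lambda(V_U)\le A_0m^{1/2}$ from (8). Also,

$$\Delta(V_U,V_{\tilde U})^2=\|U-\tilde U\|_{HS}^2/(2K).$$

Call $U$ and $\tilde U$ *close* if $\|U-\tilde U\|_{HS}^2<k/2$. Matrices that are not close give spaces at distance more than $1/3$. Suppose that a random element of a set of matrices is close to each fixed element with probability at most $\pi$. Then a maximal subset without close pairs has at least $1/\pi$ elements.

First take a uniformly random permutation matrix, so that $m=1$. Close permutations agree in at least $k/2$ positions, so $\pi\le1/\lceil k/2\rceil!$. This gives $\log\mathcal N_K(\Lambda)\ge cK\log K$.

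Next take $m=\lfloor(\Lambda/A_0)^2\rfloor$. Let $U$ be block diagonal, with $b=\lceil k/m\rceil\le2K/m$ independent Haar-distributed blocks of size at most $m$. Let $S$ be the sum of the inner products of corresponding columns of $U$ and $\tilde U$, taken over the first $\lceil l/2\rceil$ columns of each block of size $l$.

Given its predecessors, each of these columns of $U$ is uniform on the unit sphere of a subspace of dimension at least $\lceil l/2\rceil$. So (F5) gives $Ee^{tS}\le e^{t^2b/2}$. Since $\|U-\tilde U\|_{HS}^2\ge k-2S$, closeness requires $S>k/4$, and

$$P(S>k/4)\le e^{-k^2/(32b)}\le e^{-Km/256}.$$

This gives $\log\mathcal N_K(\Lambda)\ge cK\Lambda^2$ and completes (3). Taking $\Lambda=K^{1/2}$ gives $\log\mathcal N_K(\infty)\ge cK^2$. ∎

**Proof of Theorem 2:**

The upper bound in (4) is (9). For the lower bound, I construct a random function and show that some realization has a large bias at every $K$.

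*The random function.* Let $\mathcal K_j=\{K:j(K)=j\}$, for $j\ge j_1$ with $j_1$ large. Divide $\mathcal K_j$ into at most $B$ consecutive blocks, each contained in $[K,(1+\eta)K]$, where $K$ is its first element. The number $B$ does not depend on $j$. For each block $I$, let $\chi^I_l$ and $u^I_m$ be given by Lemma 3 at the first element of $I$. Define

$$g^\theta=\frac1{3B}\sum_{j\ge j_1}2^{-js}\sum_{I\subset\mathcal K_j}\sum_{m=1}^3\theta^I_mu^I_m,$$

where the $\theta^I_m$ are independent and uniform on $[-1,1]$. Every realization belongs to $\mathcal G$. For $K\in I\subset\mathcal K_j$, put

$$Z_K(g)=2^{js}\big(\langle\Pi_Kg,\chi^I_l\rangle\big)_{l\le3}\in\mathbb R^3.$$

*Two reductions.* Fix $t\in(0,1/2)$. The constants in the rest of the construction do not depend on $t$.

On each block, $\sum_lT_{\chi_l^I}(K)$ is nondecreasing and lies in $[0,3D]$. Divide the block into at most $C/t^2$ pieces, on each of which this sum varies by at most $t^2/A^2$. Call the first element of a piece its *representative*. By (9), (10) and $K^{-\alpha}\le2^{-js}$,

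$$\|Z_K(g)-Z_{K'}(g)\|\le t\qquad\text{for }g\in\mathcal G\text{ and }K,K'\text{ in the same piece}. \tag{12}$$

Next, let $g^{\theta,m}$ be the part of $g^\theta$ at levels up to $m$. There is a positive integer $q=O(\log(1/t))$ such that, for $K\in\mathcal K_j$,

$$\|Z_K(g^\theta)-Z_K(g^{\theta,j+q})\|\le2^{js}D\|g^\theta-g^{\theta,j+q}\|\le C2^{-qs}\le t. \tag{13}$$

*One level.* Let $\Omega_j$ be the event that $\|Z_K(g^{\theta,j+q})\|<3t$ for some representative $K\in\mathcal K_j$. Fix $K\in I\subset\mathcal K_j$, and condition on all variables except $\theta^I\in[-1,1]^3$. Then $Z_K(g^{\theta,j+q})$ is an affine function of $\theta^I$. By Lemma 3, its linear part has least singular value at least $c/(3B)$. Its norm is therefore less than $3t$ with probability at most $Ct^3$. There are at most $C/t^2$ representatives, so

$$P(\Omega_j\mid\text{the variables of levels below }j)\le C_2t \tag{14}$$

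for a constant $C_2$. This step is the reason for using three wavelets in Lemma 3.

*All levels.* I use a one-sided local lemma argument, as in Peres and Schlag (2010). Choose $t$ so small that $2C_2tq\le1/2$. Let $\pi_j$ be the probability that none of $\Omega_{j_1},\dots,\Omega_j$ occurs, with $\pi_j=1$ for $j<j_1$. I claim that $\pi_j\ge(1-2C_2t)\pi_{j-1}$.

The events $\Omega_i$ with $i\le j-q-1$ depend only on levels below $j$. By (14) and the induction hypothesis,

$$\pi_{j-1}-\pi_j\le C_2t\,\pi_{j-q-1}\le C_2t(1-2C_2t)^{-q}\pi_{j-1}\le2C_2t\,\pi_{j-1}.$$

This proves the claim, so every $\pi_j$ is positive. The complements of the $\Omega_j$ are thus closed subsets of a compact product of intervals, and they have the finite intersection property. Some $\theta$ lies in all of them. Let $g_0$ be the corresponding $g^\theta$.

By (12) and (13), $\|Z_K(g_0)\|\ge t$ for all large $K$. Hence $\Pi_Kg_0$ has a coefficient of absolute value at least $cK^{-\alpha}$, at a level $L$ with $2^{Lr}\ge K/2$. The corresponding coefficient of $g_0$ is $O(K^{-\alpha-1/2})$. Now (8) gives (4) for all large $K$. In particular $g_0$ belongs to no $V_K$, so decreasing $c$ gives (4) for every $K$.

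*The estimator.* The upper bound in (5) follows from (4) and Lemma 1. For small $\kappa\le\kappa_0$, the same two results give constants $c_3,C_3$ with

$$|\hat g_K-g_0|_0\ge c_3b_K-C_3\nu_K\qquad\text{for all }K\le\kappa n/\log n.$$

If $C_3\nu_K\le c_3b_K/2$, this is the lower bound in (5). Otherwise $b_K\le C\nu_K$, which implies $K\ge n^\delta$ for a fixed $\delta\in(0,1)$ and large $n$. Lemma 2 then gives the lower bound $c\nu_K\ge c'(b_K+\nu_K)$.

For $K>\kappa n/\log n$, nestedness gives $m_K\ge\lfloor\kappa n/\log n\rfloor$. Lemma 2 then bounds the error away from zero. Finally, the minimum of $b_K+\nu_K$ over $K\le\kappa n/\log n$ has order $a_n$. This order is attained at $K\asymp(n/\log n)^{1/(2\alpha)}$ if $\alpha>1/2$, and at $K=1$ otherwise. This proves (6). ∎

**Proof of Theorem 3:**

By the Borel–Cantelli lemma, almost surely the conclusions of Lemma 4 hold for all large $K$. Let $v=\sum_{k\le K}\beta_kp_k$. Parts (a) and (b) give

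$$\|v_L\|_1\ge c2^{-L\tau}K\|\beta\|,\qquad\|v_j\|\le C2^{-j\tau}K^{1/2}\|\beta\|\quad(j\le L). \tag{15}$$

Assumption 4 follows. The first inequality also gives

$$\|\beta\|\le C2^{L\tau}K^{-1/2}\|v_L\|, \tag{16}$$

so the terms are linearly independent. For $d=0,1$, by (8), part (a), (16) and $\tau>1+r/2$,

$$|v|_d\le C\sum_{j\le L}2^{j(r/2+d)}\|v\|+C\sum_{j>L}2^{j(r/2+d-\tau)}(K+j)^{1/2}\|\beta\|\le CK^{1/2+d/r}\|v\|.$$

In particular, the wavelet series of each term converges in $C^1$.

Now let $u$ be any function in the span of the levels up to $J$. Apply part (c) with $z=(2^{j\tau}u_j)_{j\le J}$. The resulting $v\in V_K$ has the same coefficients as $u$ up to level $J$. Since $w_j\le2^{j-J}$ for $j>J$,

$$|u-v|_0\le C\sum_{j>J}2^{j(r/2-\tau)}w_jK^{-1/2}\|z\|\le CK^{-\tau/r}\Big(\sum_{j\le J}4^{j\tau}\|u_j\|^2\Big)^{1/2}. \tag{17}$$

If $u$ is the truncation of $g\in\mathcal G$ at level $J$, the right side is $O(K^{-\alpha})$ because $\tau>s$. Also $|g-u|_0=O(K^{-\alpha})$ by (8).

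Thus $V_K$ is admissible for all large $K$, with a nonrandom constant. Enlarging the constant covers the finitely many other $K$. The event used does not depend on $f$. ∎

**Proof of Theorem 4:**

Write $g=g_0$. We may assume that $g$ is of exact smoothness $s$. Indeed, let $h$ have all its level $j$ coefficients equal to $2^{-j(s+r/2)}$. Both $h$ and $(g+2h)/3$ are of exact smoothness $s$, so (i) follows for general $g$ by linearity.

The unit vectors $e_j=g_j/\|g_j\|$ now satisfy $\|e_j\|_\infty\le CN_j^{-1/2}$. Put $\rho=g-\Pi_Kg$, so that $\|\rho\|\le AK^{-\alpha}$. Let $\beta$ be the coefficient vector of $\Pi_Kg$ in $p_1,\dots,p_K$. I first show that, almost surely for large $K$,

$$\|\rho_j\|\le CK^{-\alpha}2^{-\min(s,1)|j-L|}\qquad\text{for all }j. \tag{18}$$

For $J<j\le L$ this is immediate, since $L-J$ is bounded. For $j\le J$, apply (17) to $u=\Psi_j\rho_j$. Because $\rho$ is orthogonal to $V_K$,

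$$\|\rho_j\|^2=\langle\rho,u-v\rangle\le C\|\rho\|K^{-\tau/r}2^{j\tau}\|\rho_j\|.$$

For $j>L$, (16) and $\|(\Pi_Kg)_L\|\le CK^{-\alpha}$ give $\|\beta\|\le C2^{L\tau}K^{-1/2-\alpha}$. Lemma 4(a) then gives $\|(\Pi_Kg)_j\|\le CK^{-\alpha}2^{-(j-L)(\tau-r/2)}$. Together with $\|g_j\|\le C2^{-js}$, this proves (18).

An orthogonal transformation of level $j$ that fixes $e_j$ preserves both $g$ and the law of the series. It therefore preserves the law of $\rho$. So the component of $\rho_j$ orthogonal to $e_j$ has the form $\rho_j^\perp=\|\rho_j^\perp\|U_j$, with $U_j$ uniform on the unit sphere of $e_j^\perp$. With probability $1-O(K^{-2})$,

$$\|U_j\|_\infty\le C\{(j+\log K)/N_j\}^{1/2}\ \text{ for all }j,\qquad\|U_L\|_\infty\ge c(\log K/K)^{1/2}. \tag{19}$$

The first bound follows from (F5) and a union bound. For the second, represent $U_L$ as the normalization of $\xi-(\xi'e_L)e_L$. With the stated probability, $\|\xi\|_\infty\ge(\log N_L)^{1/2}$, $|\xi'e_L|\le C(\log K)^{1/2}$ and $\|\xi\|\le2N_L^{1/2}$.

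Almost surely, (19) holds for all large $K$. Then (8) and (18) give

$$|\rho|_0\le C\sum_j(j+\log K)^{1/2}\|\rho_j\|\le CK^{-\alpha}(\log K)^{1/2},$$

which is (i).

For (ii), take $j$ such that $L-j$ is a constant, large enough that $\|g_j\|\ge2AK^{-\alpha}$. Then $\|(\Pi_Kg)_j\|\ge AK^{-\alpha}$, and (15) gives $\|\beta\|\ge c2^{L\tau}K^{-1/2-\alpha}$. Moreover,

$$\rho_L^\perp=-2^{-L\tau}(I-e_Le_L')G_L\beta.$$

In an orthonormal basis of $e_L^\perp$, the matrix $(I-e_Le_L')G_L$ is standard normal, with $N_L-1\ge8K$ rows. By (F1), almost surely its least singular value is at least $K^{1/2}$ for large $K$. Thus $\|\rho_L^\perp\|\ge cK^{-\alpha}$. By (19),

$$\|\rho_L\|_\infty\ge cK^{-\alpha-1/2}(\log K)^{1/2}-CK^{-\alpha-1/2},$$

and (8) gives (ii).

For (iii), condition on the series. By (ii), $g$ lies in no $V_K$. Hence $|\Pi_Kg-g|_0$ has the order of the decreasing function $K^{-\alpha}\{\log(1+K)\}^{1/2}$ for all $K\ge1$. Since $\alpha\ge1/2$, Lemma 1 gives $|\hat g_K-\Pi_Kg|_0\le C\nu_K$ for $K\le\kappa_0n/\log n$.

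Put $a_n^*=n^{-\alpha/(2\alpha+1)}(\log n)^{1/2}$. The choice $K=\lceil n^{1/(2\alpha+1)}\rceil$ gives an error of at most $Ca_n^*$. For $K\le\delta n^{1/(2\alpha+1)}$ and large $n$, the error is at least $(c\delta^{-\alpha}-C\delta^{1/2})a_n^*$, which exceeds $a_n^*$ for a small fixed $\delta$. For larger $K$, Lemma 1 and nestedness give $m_K\ge\lfloor\delta n^{1/(2\alpha+1)}\rfloor$, and Lemma 2 gives an error of at least $ca_n^*$. ∎
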